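# Limits on Learning All Markov Boundaries from Independence Tests under the Composition Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given correct independence tests and the composition property, the fully random version of the algorithm KIAMB of Peña et al. returns each Markov boundary with non-zero probability. We study how far this guarantee can be improved under the same assumptions. If there are $N$ boundaries, then one of size $k$ is returned with probability at least $N^{-k}$, and this value is attained. Now let $N\ge 2k\ge 4$ and $\lambda=\sqrt{2N/k}$. We construct distributions with at most $N$ boundaries, all of size at most $k$, that limit every algorithm based on tests: with $Q$ tests and $L$ returned sets, it cannot guarantee a probability above $(2Q+L)\lfloor\lambda\rfloor^{-k}$. We then give two algorithms that take $N$ and $k$ as input. The first guarantees $(4\lambda)^{-k}$ with polynomially many tests. The second finds all the boundaries of size at most $k$, with probability at least $1/2$, using $(\lambda+O(\lambda^{3/4}))^k$ times polynomially many tests. Thus the base $\lambda$ is asymptotically exact as $N/k$ grows.

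*Key words:* Markov boundaries, feature subset selection, composition property, lower bounds

## 1 Introduction

A Markov boundary (MB) of a target variable is a minimal set of features that carries all the information that the features have about the target. When the probability distribution has zeros, there can be many MBs. Each is a different explanation of the target, so one would like to know them all.

Peña, Nilsson, Björkegren and Tegnér [11] approach this problem with a randomized algorithm, KIAMB. They assume correct independence tests and the composition property. Their Theorem 10 says that, when the greediness parameter $K$ is zero, every MB is returned with non-zero probability. For a MB of size $k$ among $n$ features, their proof gives a probability of about $n^{-k}$.

We keep their assumptions and ask three questions. The first is: How large is this probability in the worst case? In Section 4 we show that it is exactly $N^{-k}$, where $N$ is the number of MBs. In particular, it does not deteriorate with the number of features.

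The second question is: Can another algorithm find all the MBs with a number of tests polynomial in $n$ and $N$? The answer is no. Suppose that $N\ge 2k\ge4$, and write throughout the paper
$$\lambda=\sqrt{2N/k}.$$
In Section 5 we show that at least $\lfloor\lambda\rfloor^k/4-N/2$ tests can be necessary, even if every test reports an exact conditional mutual information.

This leaves a gap between $\lambda^k$ and $N^k$, and hence a third question: Which of the two is the true cost? In Section 6 we show that it is the former. A short memoryless algorithm returns each MB of size at most $k$ with probability at least $(4\lambda)^{-k}$. An algorithm that remembers its earlier findings lists these MBs at a cost whose base is $\lambda+O(\lambda^{3/4})$. This also improves the best upper bounds known to us for learning a hidden hypergraph, where the base of the exponential had been left undetermined [1,5,6].

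## 2 Preliminaries

Let $T$ be the target and $F$ a set of $n$ features. All variables are discrete unless stated otherwise. We write $H$ for entropy and $I$ for mutual information. A set $S\subseteq F$ is a *blanket* if $T\perp F\setminus S\mid S$ or, equivalently, $I(T;S)=I(T;F)$. Supersets of blankets are blankets, and a MB is a minimal blanket. We exclude the trivial case in which the empty set is a blanket.

A distribution has the *composition property* if $X\perp Y\mid Z$ and $X\perp W\mid Z$ imply $X\perp Y\cup W\mid Z$, for all disjoint sets of variables $X,Y,W,Z$.

A *test* takes disjoint sets $X,Y,Z$, the first two non-empty, and reports whether $X\perp Y\mid Z$. Tests are assumed to be correct. A *valued test* reports the number $I(X;Y\mid Z)$, which is also our measure of the strength of a dependence. Algorithms access the distribution only through tests.

We call a distribution *tangled* if any two features are dependent given any set of other variables. For such a distribution, composition need only be checked for $X=\{T\}$. Indeed, if $Y$ and $W$ are non-empty, then one of them contains a feature, so $X$ cannot. Any distribution becomes tangled if each pair of features receives a fresh common random symbol as an extra component. This does not change any $I(T;S)$.

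We use the following inequality of Harris [8].

**Theorem 1** *Let $R$ be a random subset of a finite set whose elements are included independently. If each of the events $E_1,\dots,E_m$ is preserved by removing elements from $R$, then $\Pr(E_1\cap\dots\cap E_m)\ge\prod_i\Pr(E_i)$.*

Table 1 shows the subroutine Extend. It is the algorithm IAMB [14], started from a set $A$ that is never pruned and restricted to a set $R\supseteq A$. Its analysis follows that of Theorem 8 in [11].

Table 1. Extend.

```
    Extend(A, R)
1   S = A
2   while some X in R \ S is dependent on T given S do
3     add one such X to S (for instance, the most dependent)
4   if some X in F \ S is dependent on T given S then return fail
5   for each X in S \ A do
6     if X is independent of T given S \ {X} then remove X from S
7   return S
```

**Theorem 2** *Assume the composition property.*

*(i) If $R$ is a blanket and $S$ is not, then some $X\in R\setminus S$ is dependent on $T$ given $S$.*

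*(ii) Extend$(A,R)$ performs $O(n^2)$ tests and fails iff $R$ is not a blanket. Otherwise it returns a blanket $S$ with $A\subseteq S\subseteq R$, and every MB contained in $S$ includes $S\setminus A$. In particular, $S$ is a MB if $A=\emptyset$.*

**Proof:** First, if (i) failed, then composition would give $I(T;S)=I(T;S\cup R)=I(T;F)$, a contradiction.

Second, (i) shows that lines 2-3 end in a blanket iff $R$ is one. By (i) with $F$ in place of $R$, line 4 detects which case holds. For a blanket $S$, the chain rule shows that $S\setminus\{X\}$ is a blanket iff $T\perp X\mid S\setminus\{X\}$. So $S$ remains a blanket, and a feature retained at line 6 belongs to every blanket inside the final $S$. □

## 3 Previous Work on Learning Several MBs

### 3.1 KIAMB and TIE*

KIAMB$(T,K)$ grows a set $S$ from the empty set [11]. The *candidates* are the features outside $S$ that are dependent on $T$ given $S$. While there are $c>0$ candidates, it draws $\max(1,\lfloor Kc\rfloor)$ of them and adds the most dependent of those drawn. It then prunes $S$ as in lines 5-6 of Table 1 with $A=\emptyset$. For $K=0$, each addition is a uniformly random candidate.

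The algorithm TIE* of Statnikov et al. [13] lists all the MBs by hiding parts of the MBs already found and learning again. It can try exponentially many such parts. Wang and Wang [15] study how to decide whether the MB is unique. Amini et al. [3] compute the MBs of marginal distributions, assuming also the intersection property, which makes each of them unique.

### 3.2 Hidden Hypergraphs

Suppose that we may only ask whether a given set is a blanket. Then listing the MBs amounts to learning a monotone Boolean function from membership queries, which can take exponentially many queries [4]. The problem is also known as learning a hidden hypergraph.

For $N$ minimal sets of size at most $k$, Angluin and Chen [6] prove a lower bound of order $(2N/k)^{k/2}$. Their upper bound [5] has the same power of $N$ when $k$ is constant, and Abasi et al. [1] improve the dependence on $k$. A large gap remains when $k$ grows. For $N=k^2$, the lower bound is $k^{(1/2+o(1))k}$, whereas the upper bounds that we know are at least $k^{(1-o(1))k}$.

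The lower bound of [6] does not apply directly to our problem. Tests can reveal partial progress towards a blanket, and composition guarantees that some single feature always makes such progress. Section 5 borrows the set system of [6] and builds distributions on which this additional information is useless.

## 4 Quantifying the Guarantee of KIAMB

The proof in [11] considers only the runs that add no false positive. However, most false positives are harmless. It is enough to avoid one feature from each competing MB.

**Theorem 3** *Assume the composition property, and let $T$ have $N$ MBs. Then KIAMB$(T,0)$ returns each MB of size $k$ with probability at least $N^{-k}$.*

**Proof:** Let $M$ be a MB of size $k$. From every other MB choose a feature outside $M$, and let $B$ be the set of chosen features. Then $|B|\le N-1$, and $M$ is the only MB disjoint from $B$.

Call an addition *decisive* if it lies in $M\cup B$. Suppose that the current set $S$ avoids $B$ and does not contain $M$. Then $S$ is not a blanket, so $M$ contains a candidate by Theorem 2(i). Hence the growth cannot stop before another decisive addition. Given the history, and given that the next addition is decisive, that addition lies in $M$ with probability at least $1/(1+|B|)\ge1/N$.

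Thus the first $k$ decisive additions all lie in $M$ with probability at least $N^{-k}$. The growth then stops at a set whose only MB is $M$, and pruning returns $M$. □

**Theorem 4** *For all $N,k\ge1$, there is a distribution with the composition property and exactly $N$ MBs such that KIAMB$(T,0)$ returns some MB of size $k$ with probability exactly $N^{-k}$.*

**Proof:** Take independent fair bits $b_{ij}$ for $1\le i\le j\le k$. Let $t_j=b_{1j}\oplus\dots\oplus b_{jj}$ and $T=(t_1,\dots,t_k)$. The features are $X_i=(b_{ii},\dots,b_{ik})$ for $i\le k$, together with $N-1$ copies of $T$. Make the distribution tangled as in Section 2.

First, we check composition. If $S$ contains a copy, then $I(T;S)=k$ bits. Otherwise $I(T;S)$ is the largest $j$ such that $X_1,\dots,X_j\in S$. For $j<k$, therefore, $T\perp Y\mid S$ holds iff $Y$ contains neither $X_{j+1}$ nor a copy. This condition is closed under unions.

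Second, the MBs are the $N-1$ single copies and $M=\{X_1,\dots,X_k\}$. At each step there are $N$ candidates, of which one is in $M$. Choosing a copy ends the growth before $M$ is complete. So $M$ is returned iff $k$ consecutive choices avoid the copies. □

In this example, if $k\ge2$, $K>0$ and $N\ge2/K$, then KIAMB$(T,K)$ never returns $M$. Its first draw contains a copy, which is more dependent on $T$ than $X_1$ is.

## 5 Limiting Every Algorithm Based on Tests

We now hide one large MB among many small ones. The construction for valued tests uses polynomial secret sharing [12]. Its distributions differ in the entropy of a single set, a device familiar from lower bounds for matroid oracles [9]. The support of the binary construction follows the pattern of Armstrong relations in database theory [7].

**Theorem 5** *Let $N\ge2k\ge4$ and $q=\lfloor\lambda\rfloor$. Consider a randomized algorithm that, on $n=kq$ features, performs at most $Q$ valued tests and returns at most $L$ sets. There is a distribution with the composition property and at most $N$ MBs, all of size at most $k$, such that one of its MBs is returned with probability at most*
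$$(2Q+L)\,q^{-k}.$$
*If the tests only report whether independence holds, then all the variables can be taken to be binary.*

**Proof:** Split the features into $k$ groups of size $q\ge2$. Call a set *crowded* if it contains two features of one group. Call it a *transversal* if it contains exactly one feature of each group. There are $q^k$ transversals, and their proper supersets are crowded.

We construct a tangled distribution $p_0$, and a tangled distribution $p_M$ for each transversal $M$, with two properties.

(a) The blankets of $p_0$ are the crowded sets. Those of $p_M$ are the crowded sets and $M$.

(b) If $S$ is not a blanket, then every feature outside $S$ is dependent on $T$ given $S$.

By (b), $T\perp Y\mid S$ with $Y\neq\emptyset$ holds iff $S$ is a blanket. Since the distributions are tangled, composition follows. By (a), the MBs of $p_M$ are $M$ and the pairs inside the groups. There are $kq(q-1)/2<N$ such pairs, so there are at most $N$ MBs.

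*First, we give the construction for valued tests.* Let $\mathbb F$ be a finite field with more than $n+\binom nk$ elements, and index the features by distinct elements of $\mathbb F$. For a set $S$ of $k$ features, put $g_S(x)=\prod_{i\in S}(x-i)$.

Choose a linear functional $\ell$ on the polynomials of degree at most $k$. For $p_0$, it must vanish on no $g_S$. For $p_M$, it must vanish on $g_M$ and on no other $g_S$. The $g_S$ are pairwise non-proportional. So a uniformly random functional, conditioned to vanish on $g_M$ where required, violates each remaining condition with probability $1/|\mathbb F|$. By the union bound, a suitable $\ell$ exists.

Let $u$ and $z$ be independent uniform polynomials of degrees at most $k-1$ and $k$, respectively. Set $T=(u,\ell(z))$, viewed as a vector in $\mathbb F^{k+1}$. The features have the following components.

- Feature $i$ holds $u(i)$ and $z(i)$.
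- For each pair inside a group, draw a fresh uniform $s\in\mathbb F^{k+1}$. One feature of the pair holds $s$ and the other holds $T-s$.
- Each pair of features holds a fresh common uniform element of $\mathbb F$. This makes the distribution tangled.

Measure entropy in units of $\log|\mathbb F|$. Let $c(S)$ be the number of pairs that meet $S$, plus $k+1$ times the number of pairs inside groups that meet $S$. Let $d(S)$ be the dimension spanned by $\ell$ and the evaluations $z\mapsto z(i)$, $i\in S$. Then
$$H(S\cup\{T\})=c(S)+k+d(S).$$

Any $k+1$ evaluations are linearly independent. For $|S|=k$, the evaluations in $S$ span $\ell$ iff $\ell(g_S)=0$. A smaller set extends to a $k$-set other than $M$, so it does not span $\ell$. Hence $d(S)=\min(|S|+1,k+1)$, except that $d(M)=k$ under $p_M$.

A crowded set determines $T$, so $H(S)=H(S\cup\{T\})$. An uncrowded set has at most $k$ features and never sees both $s$ and $T-s$, so $H(S)=c(S)+2|S|$. Consequently $H(T\mid S)=k+1-|S|>0$ for uncrowded $S$, except that $H(T\mid M)=0$ under $p_M$. This proves (a) and (b).

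The formulas also show that $p_0$ and $p_M$ give the same entropy to every set other than $M\cup\{T\}$. The value $I(X;Y\mid Z)$ depends on the entropies of $Z$, $X\cup Z$, $Y\cup Z$ and $X\cup Y\cup Z$. At most two of these sets have size $k+1$. Thus each valued test distinguishes $p_0$ from $p_M$ for at most two transversals $M$.

*Second, we give the binary construction.* The support contains the point $\omega$ at which all the variables are 0. For every set $W$ that (a) declares not to be a blanket, it also contains the point $\omega_W$ at which the features in $W$ are 0 and all other variables, including $T$, are 1. Give $\omega_\emptyset$ probability $1-\eta$, and divide $\eta$ equally among the other points.

If (a) declares $S$ a blanket, then $T=0$ iff all the features in $S$ are 0, so $S$ determines $T$. Otherwise, condition on all the features in $S$ being 0, and take a feature $X\notin S$. The point $\omega$ is possible, $X=0$ whenever $T=0$, and $X=T=1$ at $\omega_S$. So $X$ and $T$ are dependent given $S$. This proves (a) and (b).

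Now take two features $X,Y$, and condition on any set of other variables being all 1. As $\eta\to0$, the events $X=0$ and $Y=0$ have conditional probability $\Theta(\eta)$, because $\omega_{\{X\}}$ and $\omega_{\{Y\}}$ are in the support. Their intersection has conditional probability $0$ or $\Theta(\eta)$, which differs from the product. Thus the distributions are tangled for small $\eta$. The independence statements of $p_0$ and $p_M$ then differ only when the conditioning set is $M$.

*Third, we bound the probability of success.* Fix the random choices of the algorithm and run it on $p_0$. At most $2Q$ transversals are distinguished by its tests, and at most $L$ are returned. For every other $M$, the run on $p_M$ is identical and does not return $M$. Averaging over the random choices and over $M$ proves the claim. □

An algorithm that returns exactly the list of MBs with probability at least $1/2$ may be assumed to have $L\le N$. It therefore needs $Q\ge\lfloor\lambda\rfloor^k/4-N/2$ in the worst case.

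## 6 Attaining the Limit

### 6.1 Without Memory

Keep each feature with probability $r$. Removing all the competitors of a MB $M$ in this way can require $r$ of order $k/N$. Removing only those with at least two features outside $M$ requires just $r^2$ of order $k/N$. Each remaining competitor has a single feature outside $M$, which can be guessed.

Table 2 shows the resulting sample-and-guess algorithm, SGMB. Like KIAMB, it is meant to be run repeatedly, and the runs are independent.

Table 2. SGMB.

```
    SGMB(r)
1   R = random subset of F, each feature kept with probability r
2   A = ∅, Out = ∅
3   repeat
4     S = Extend(A, R)
5     if S = fail then return Out
6     if every X in A is dependent on T given S \ {X} then add S to Out
7     Y = uniformly random element of S \ A
8     R = R \ {Y}, A = S \ {Y}
```

**Theorem 6** *Assume the composition property, and let $T$ have at most $N$ MBs. SGMB$(r)$ performs $O(n^3)$ tests and returns only MBs. A given MB of size $h$ is among them with probability at least*
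$$r^h\max\{\,2^{1-h}(1-r^2)^{N-1},\ (1-r)^{N-1}\}.$$
*If $N\ge2k$, $h\le k$ and $r=1/\lambda$, then this is at least $(4\lambda)^{-k}$.*

**Proof:** First, Theorem 2(ii) shows that $A$ is never a blanket, so line 7 is well defined. Together with line 6, it also shows that only MBs are returned. Each iteration removes a feature from $R$, so there are at most $n+1$ calls to Extend.

Second, let $M$ be a MB of size $h$. Let $E$ be the event that the initial $R$ contains $M$ and contains no MB with two or more features outside $M$. Choose two such features from each of those MBs. Theorem 1 gives $\Pr(E)\ge r^h(1-r^2)^{N-1}$.

Assume $E$, and call a state *good* if $A\subsetneq M\subseteq R$. We show by induction on $|R|$ that, from a good state, $M$ is returned with probability at least $2^{|A|+1-h}$.

The call at line 4 succeeds, and $S\setminus A$ lies in a MB contained in $R$. So $S$ has at most one feature outside $M$. If it has none, then $S=M$ and line 6 records it. Otherwise $S\setminus A$ consists of that feature and $j\ge0$ features of $M$. Line 7 selects the outside feature with probability $1/(j+1)\ge2^{-j}$. The new state is then good, and $|A|$ has grown by $j$. This completes the induction, and $A=\emptyset$ gives the first bound.

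Third, by Theorem 1, $M$ is the only MB in the initial $R$ with probability at least $r^h(1-r)^{N-1}$. The first call then finds it.

Finally, $\lambda\ge2$ gives $(1-\lambda^{-2})^N\ge e^{-N/(\lambda^2-1)}\ge e^{-2k/3}$, and $2e^{2/3}<4$. □

The improvement over KIAMB can be exponential already for two MBs. With $r=k/(k+1)$, SGMB returns a MB of size $k$ with probability at least $1/(e(k+1))$, whereas Theorem 4 gives $2^{-k}$ for KIAMB.

### 6.2 With Memory

To remove the factor $4^k$ asymptotically, we use the family $\mathcal E$ of MBs found so far. Call a set *free* if it contains no member of $\mathcal E$. Every missing MB is free, and every MB inside a free set is new. So we want a random free set that is as likely as possible to contain any given small free set.

The procedure Cover in Table 3 produces such a set without performing any test. It maintains a set $A$ of features guessed to be in the missing MB. The *remainder* of $e\in\mathcal E$ is $e\setminus A$. We call $e$ *long* if its remainder has at least three features. The *triple* of a long $e$ consists of the first three features of its remainder, in a fixed order.

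The analysis rests on a dichotomy. If many triples meet the missing MB, then its features are cheap to guess. If few do, then the long sets can be ignored and only a graph remains. Guessing frequent features first is an idea also used in [1]. The graph is handled by the classical random-order construction of independent sets [2], here with rates equal to the square roots of the degrees.

Table 3. Cover and ListMB, with $\rho=\lambda^{-3/4}/2$ and $\Lambda=\lambda\exp(5\lambda^{-1/4})$.

```
    Cover(E)
1   A = ∅
2   while some member of E is long do
3     draw j uniformly from {0, 1, 2}; if j = 0 then leave the loop
4     draw a long member uniformly, and add to A
        a uniformly random j-subset of its triple
5   discard every feature that forms a remainder by itself
6   G = graph on the undiscarded features outside A,
        whose edges are the remainders of size two among them
7   keep each vertex of G independently with probability ρ
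8   give each vertex v an independent exponential time
        with rate w(v) = sqrt(max(1, deg v))
9   scan the kept vertices by increasing time, accepting
        each one that has no accepted neighbour
10  return A together with the accepted vertices

    ListMB(N, k)
1   E = ∅
2   repeat ⌈6 N Λ^k⌉ times
3     R = Cover(E)
4     if R is free and Extend(∅, R) succeeds then add its output to E
5   return E
```

**Theorem 7** *Let $N\ge2k$, and let $\mathcal E$ be any family of at most $N$ subsets of $F$. For every free set $M$ with $|M|\le k$, the output of Cover$(\mathcal E)$ is free and contains $M$ with probability at least $\Lambda^{-k}/3$.*

**Proof:** Suppose that Cover is at line 2 with $A\subseteq M$, and put $l=|M\setminus A|$. We prove by induction on $l$ that it succeeds with probability at least $\rho^{\,l-k}\Lambda^{-k}/3$. The theorem follows by taking $A=\emptyset$.

For $j=1,2$, let $b_j$ be the number of long sets whose triple has at least $j$ features of $M$.

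First, suppose that $b_j\ge9\rho^jN$ for some $j\in\{1,2\}$. Lines 3-4 add exactly $j$ features, all from $M$, with probability at least $\frac13\cdot\frac{b_j}{N}\cdot\frac13\ge\rho^j$. The induction hypothesis for $l-j$ gives the claim.

Second, suppose that $b_1<9\rho N$ and $b_2<9\rho^2N$, as is always the case when $l=0$. The loop is left with probability at least $1/3$. Since $M$ is free, no feature of $M\setminus A$ is discarded, and no two are adjacent in $G$.

Assign each neighbour of $M\setminus A$ to one adjacent $x\in M\setminus A$. Let $\Gamma_x$ be the set assigned to $x$, and let $m_x=\sum_{y\in\Gamma_x}\deg y$. The sets $\Gamma_x$ are disjoint and $|\Gamma_x|\le\deg x$. Counting edges and applying the Cauchy-Schwarz inequality, we get
$$\sum_x m_x\le2N,\qquad \sum_{y\in\Gamma_x}w(y)\le w(x)\sqrt{m_x}.\tag{1}$$

Consider three events.

- $E_0$: every feature of $M\setminus A$ is kept.
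- $E_1$: for every $x$, each kept $y\in\Gamma_x$ has a later time than $x$.
- $E_2$: every long $e$ has a feature outside $M$ that is not kept. Discarded features count as not kept.

These events imply success. To see this, suppose that $x$ is the earliest feature of $M\setminus A$ that is not accepted. It has an earlier accepted neighbour $y$, which lies in some $\Gamma_{x'}$. By $E_1$, $x'$ precedes $y$ and hence $x$. So $x'$ was accepted, which contradicts the acceptance of $y$. Thus the output contains $M$. It is also free: remainders of size one are excluded by line 5, those of size two by lines 5 and 9, and longer ones by $E_2$.

We now bound the probabilities. The event $E_0$ has probability $\rho^l$ and is independent of $E_1\cap E_2$. Given the kept set, $x$ precedes all the kept vertices of $\Gamma_x$ with probability $w(x)/(w(x)+W_x)$, where $W_x$ is their total rate. The conditions for different $x$ are independent. Jensen's inequality and (1) give
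$$\Pr(E_0)\Pr(E_1)\ge\prod_{x\in M\setminus A}\frac{\rho}{1+\rho\sqrt{m_x}}=\prod_{x\in M\setminus A}\frac1{\rho^{-1}+\sqrt{m_x}}.$$

Append $k-l$ numbers equal to $\rho^{-1}$ to the $l$ denominators. By (1), $\sum_x\sqrt{m_x}\le\sqrt{2Nk}$, so these $k$ numbers have mean at most $\rho^{-1}+\lambda$. The inequality of arithmetic and geometric means yields
$$\Pr(E_0)\Pr(E_1)\ge\rho^{\,l-k}(\rho^{-1}+\lambda)^{-k}\ge\rho^{\,l-k}\lambda^{-k}e^{-2k\lambda^{-1/4}}.\tag{2}$$

A long set has at least three features outside $M$ if its triple avoids $M$. It has at least two if its triple meets $M$ once, and at least one in any case. Hence
$$\sum_{e\text{ long}}\rho^{|e\setminus M|}\le N\rho^3+b_1\rho^2+b_2\rho\le19N\rho^3.$$
By Theorem 1 and $1-t\ge e^{-2t}$ for $0\le t\le1/2$,
$$\Pr(E_2)\ge e^{-38N\rho^3}\ge e^{-3k\lambda^{-1/4}},\tag{3}$$
where we used $N=k\lambda^2/2$.

For fixed times, both $E_1$ and $E_2$ are preserved by keeping fewer vertices, and $E_2$ does not depend on the times. Applying Theorem 1 and averaging over the times gives $\Pr(E_1\cap E_2)\ge\Pr(E_1)\Pr(E_2)$. Multiplying (2), (3) and $1/3$ completes the induction. □

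**Theorem 8** *Assume the composition property, let $T$ have at most $N$ MBs, and let $N\ge2k$. ListMB$(N,k)$ returns only MBs. With probability at least $1/2$, it returns all those of size at most $k$. It performs $O(Nn^2\Lambda^k)$ tests, where $\Lambda=\lambda+O(\lambda^{3/4})$.*

**Proof:** Theorem 2(ii) gives the validity of the output and the number of tests. Suppose that some MB of size at most $k$ is missing. By Theorem 7, the next $R$ is a free blanket with probability at least $\Lambda^{-k}/3$, and then a new MB is found. This can happen at most $N$ times. So, if the loop were continued indefinitely, the expected number of iterations until none of size at most $k$ is missing would be at most $3N\Lambda^k$. Markov's inequality concludes the proof. □

The same algorithm learns a hidden hypergraph with at most $N$ minimal edges, each of size at most $k$, where $N\ge2k$. It makes one membership query per iteration, and extracts each new edge by binary search with $O(k\log n)$ queries. The total is $O(N\Lambda^k+Nk\log n)$ queries for success probability $1/2$. For $N=k^2$, the first term is $k^{(1/2+o(1))k}$, which closes the gap described in Section 3.2.

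## 7 Discussion

We have quantified the guarantee that Peña et al. prove for KIAMB, assuming correct tests and the composition property. Its worst-case value is $N^{-k}$. For $N\ge2k\ge4$, Theorems 5 and 8 place the worst-case number of tests for listing up to $N$ MBs of size at most $k$ between
$$\tfrac14\lfloor\lambda\rfloor^k-\tfrac N2\qquad\text{and}\qquad O\!\left(Nn^2\,(\lambda+O(\lambda^{3/4}))^k\right).$$
The lower bound already holds with $n=k\lfloor\lambda\rfloor$ features. Thus composition makes one MB easy to find, but listing them all has asymptotically the same exponential base as learning an arbitrary monotone function.

The results have three limitations. The advantage of our bound for ListMB over that for SGMB is asymptotic, since $\Lambda<4\lambda$ only when $\lambda$ is large. Both algorithms call IAMB, so they can use large conditioning sets, and we make no claim about their accuracy on finite samples. Finally, the lower bound concerns algorithms based on tests, and additional structure can circumvent it. For instance, the MBs of a Gaussian distribution are the minimal sets of features that span the regression of $T$ on $F$. Given the exact covariance matrix, they can be listed in incremental polynomial time [10].

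We leave open whether a memoryless algorithm with polynomially many tests can attain the base $(1+o(1))\lambda$.
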